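# A Lower Bound for the Alternate Minimization Gradient Method on Open Sets of Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The alternate minimization (AM) gradient method of Dai and Yuan is Q-superlinearly convergent for two-dimensional strictly convex quadratics, and in experiments it is much faster than the steepest descent (SD) method. We show that in higher dimensions its advantage can be limited to a constant factor, even if a null set of problems is discarded. For every $n\ge3$ there is an open set of quadratics and starting points, containing problems of every sufficiently large condition number $\kappa$, on which the relative error after $k$ AM steps is at least $\frac12\left(\frac{\kappa-1}{\kappa+1}\right)^{8k}$ for all $k$. For suitable large matrices with three distinct eigenvalues and large $\kappa$, the same bound holds for a Gaussian right-hand side with probability exponentially close to one. The proof shows that the normalized AM iteration preserves area, and traps its orbits near a four-step cycle by Moser's twist theorem. We also give, for every $\kappa>1$ and $n\ge 3$, a matrix with an open set of linearly convergent starting points, and we determine exactly when the method is Q-superlinearly convergent. All results assume exact arithmetic.

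**Key words:** linear system, gradient method, alternate minimization, convergence rate, lower bound, area-preserving map.

**Mathematics subject classification:** 65F10, 65K05, 37J40.

## 1. Introduction

Consider the problem

$$\min f(x)=\tfrac12x^TAx-b^Tx,\qquad x\in R^n, \tag{1.1}$$

where $A$ is symmetric and positive definite (SPD) with condition number $\kappa>1$. Its solution is $x^*=A^{-1}b$. A gradient method for (1.1) sets $x_{k+1}=x_k-\alpha_kg_k$, where $g_k=Ax_k-b$. The steepest descent (SD) and minimal gradient (MG) stepsizes,

$$\alpha_k^{SD}=\frac{g_k^Tg_k}{g_k^TAg_k},\qquad \alpha_k^{MG}=\frac{g_k^TAg_k}{g_k^TA^2g_k}, \tag{1.2}$$

minimize $f$ and $\|g\|_2$, respectively, along the line. With $\|x\|_A=\sqrt{x^TAx}$, the SD method satisfies

$$\|x_{k+1}-x^*\|_A\le c^k\|x_1-x^*\|_A,\qquad c=\frac{\kappa-1}{\kappa+1}. \tag{1.3}$$

Either stepsize, used alone, leads to zigzags [1, 6, 11].

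Dai and Yuan [4] proposed taking the MG step for odd $k$ and the SD step for even $k$. They proved that this alternate minimization (AM) method is Q-superlinearly convergent if $n=2$. For general $n$, their relation (3.33) implies

$$\|x_{k+1}-x^*\|_A\le c^{\lfloor k/2\rfloor}\|x_1-x^*\|_A. \tag{1.4}$$

The AM method was much faster than the SD method in their tests, and they asked for theoretical evidence of this in any dimension.

For related methods, worst-case behaviour and typical behaviour are known to differ. Yang and Yuan [14] showed that the worst asymptotic factor of the Barzilai–Borwein (BB) method [2] equals $c$, already in two dimensions, where the method is superlinear from almost every starting point. By a theorem of Gu [7], the alternate step (AS) method [3] converges superlinearly from almost every starting point when $A$ has three distinct eigenvalues. A single slow orbit therefore says little, and one wants lower bounds that hold on open sets. The closest result of this kind is due to Li, Jiang and Hong [9]. Using a computer-assisted construction of an attracting cycle, they showed that the BB method fails to be superlinear on an open set for every $n\ge4$. We know of no such result for the AM method.

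In this paper, we prove that for every $n\ge3$ the AM method satisfies

$$\min\left\{\frac{\|x_{k+1}-x^*\|_A}{\|x_1-x^*\|_A},\ \frac{\|g_{k+1}\|_2}{\|g_1\|_2}\right\}\ \ge\ \frac12\,c^{8k},\qquad\text{for all }k\ge0, \tag{1.5}$$

on an open set of data $(A,b,x_1)$ that contains problems of every sufficiently large condition number. On this set the AM method is asymptotically at most eight times as fast as the SD method.

We share with [9] the plan of finding a stable cycle of the normalized iteration. For the AM method, however, this iteration preserves volume, so that no cycle is asymptotically stable (see §2). In §3 we construct a cycle whose stability follows instead from KAM theory. The bound (1.5) and its version for random right-hand sides are proved in §4. Arbitrary condition numbers and Q-superlinear convergence are treated in §5, and the last section discusses what remains open. No proof is computer-assisted.

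## 2. Motivation and the normalized iteration

As in [1, 11], we work with the weights $w_i=(g^{(i)})^2$, where $g^{(i)}$ are the components of the gradient in an orthonormal eigenbasis of $A$. A step with stepsize $1/\theta$ is

$$w_i\mapsto w_i\left(1-\frac{\lambda_i}{\theta}\right)^2,\qquad \theta=\frac{\sum_j\psi_j\lambda_jw_j}{\sum_j\psi_jw_j}, \tag{2.1}$$

where $\psi_j=\lambda_j$ for an MG step and $\psi_j=1$ for an SD step. Equal eigenvalues may be merged by adding their weights. The evolution of the ratios $w_i/w_1$ is unaffected by scaling $A$ or $w$. We call it the *normalized iteration*. It also makes sense for $\lambda_1=0$.

**Lemma 2.1** *Suppose that all weights are positive and that $\theta$ is not an eigenvalue. Then, in the coordinates $\log(w_i/w_1)$, $i\ge2$, the step (2.1) is analytic and has Jacobian determinant $-1$.*

**Proof** Up to a multiple of $\mathbf 1=(1,\dots,1)^T$, the step is $\log w_i\mapsto\log w_i+2\log|\lambda_i-\theta|$. The Jacobian of this map is

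$$I-2de^T,\qquad d_i=\frac1{\lambda_i-\theta},\qquad e_i=\frac{\partial\theta}{\partial\log w_i}=\frac{\psi_iw_i(\lambda_i-\theta)}{\sum_j\psi_jw_j}. \tag{2.2}$$

Since $e^Td=1$, its determinant is $-1$. Since $e^T\mathbf 1=0$, it fixes $\mathbf 1$. Hence the induced map on the quotient by $\mathbf 1$ also has determinant $-1$. $\square$

For $n=3$, an even number of AM steps thus defines an area-preserving local diffeomorphism $T$ in the variable $\xi=(\log(w_2/w_1),\log(w_3/w_1))$. We recall two stability theorems for such maps.

A fixed point $\xi^*$ is *elliptic* if $|\operatorname{tr}DT(\xi^*)|<2$. In a complex linear coordinate $\zeta$ centred at $\xi^*$, the map then reads

$$\zeta\mapsto\omega\zeta+\sum_{i+j\ge2}f_{ij}\zeta^i\bar\zeta^j,\qquad|\omega|=1,\quad \omega\ne\pm1.$$

If $\omega^3\ne1$, the quadratic terms can be removed by a change of variables. The coefficient of $\zeta^2\bar\zeta$ then becomes the *twist coefficient* (see [8, §4.7])

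$$\tau=f_{21}+\frac{1-2\omega}{\omega^2-\omega}f_{20}f_{11}+\frac{|f_{11}|^2}{1-\bar\omega}+\frac{2|f_{02}|^2}{\omega^2-\bar\omega}. \tag{2.3}$$

Whether $\tau$ vanishes does not depend on the coordinates.

**(M)** (Moser [10]; [13, §§32–34].) *Let $T_\nu$ be a real-analytic family of area-preserving maps. Let $\xi^*$ be an elliptic fixed point of $T_0$ with $\omega^3\ne1$, $\omega^4\ne1$ and $\tau\ne0$. Then for every $R>0$ there is $\delta>0$ such that, for $|\nu|<\delta$, every forward orbit of $T_\nu$ that starts within $\delta$ of $\xi^*$ stays within $R$ of $\xi^*$.*

The uniformity in $\nu$ comes from the usual proof. The fixed point, its third-order Birkhoff normal form and the bounds on the remainder persist for small $\nu$. The twist theorem then gives an invariant curve surrounding $\xi^*$ in one small annulus for all these $\nu$.

**(R)** (Rüssmann [12].) *An elliptic fixed point of a real-analytic area-preserving map is Lyapunov stable if $\arg\omega/(2\pi)$ satisfies the Bruno condition, and in particular if it is Diophantine.*

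The next lemma carries stability over to any dimension. Throughout, $\lambda_1<\lambda_2<\lambda_3$, and any further eigenvalues will lie between $\lambda_1$ and $\lambda_3$. Put $v=\sum_{i\ge4}w_i/w_1$.

**Lemma 2.2** *Let $T$ consist of two or four AM steps for a triple $0\le\lambda_1^*<\lambda_2^*<\lambda_3^*$. Let $\xi^*$ be a fixed point along whose cycle no $\theta$ equals any $\lambda_i^*$, and let $\theta^*$ be one of the values of $\theta$ on the cycle. Suppose that $\xi^*$ satisfies the hypotheses of (M). Then for every $R>0$ there is $\delta>0$, independent of $n$, with the following property. If*

$$|\lambda_i-\lambda_i^*|<\delta\ \ (i\le3),\qquad|\lambda_i-\theta^*|<\delta\ \ (i\ge4),\qquad|\xi_0-\xi^*|<\delta,\qquad v_0<\delta,$$

*then the state after $j$ periods satisfies $|\xi_j-\xi^*|<R$ and $v_j\le v_0$ for all $j$. Under the hypotheses of (R), the same holds with $\lambda_i=\lambda_i^*$ for $i\le3$.*

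**Proof** Use a Euclidean norm in which $DT(\xi^*)$ is a rotation, and let $B_R$ be the ball of radius $R$ about $\xi^*$. Write $T$ also for the planar map of the perturbed triple. If $R$ and $\delta$ are small, the local inverse of $T$ is defined on $B_{2R}$ and has Lipschitz constant at most $2$.

The additional weights change the sums in (2.1) by $O(v)w_1$. Over one period, each ratio $w_i/w_1$ with $i\ge4$ is multiplied by $\prod(\lambda_i-\theta)^2/(\lambda_1-\theta)^2$. One of these factors is arbitrarily small when $R$ and $\delta$ are small, and the others are bounded. Hence there is $K$, independent of $n$ and $\delta$, such that

$$|\xi_{j+1}-T\xi_j|\le Kv_j,\qquad v_{j+1}\le v_j/4 \tag{2.4}$$

whenever $\xi_j\in B_R$ and $v_j<\delta$.

By (M) or (R), choose $\delta_1\le R$ so that the $T$-orbits starting in $B_{2\delta_1}$ stay in $B_R$. Reduce $\delta$ so that $\delta\le\delta_1$ and $4K\delta\le\delta_1$. We show by induction that

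$$\xi_j=T^j\chi_j\quad\text{for some }\chi_j\text{ with }|\chi_j-\xi_0|\le4K\delta(1-2^{-j}).$$

This implies that $\chi_j\in B_{2\delta_1}$, so that the whole orbit of $\chi_j$, including $\xi_j$, lies in $B_R$.

Take $\chi_0=\xi_0$. If the claim holds up to $j$, then (2.4) gives $|\xi_{j+1}-T^{j+1}\chi_j|\le K\delta4^{-j}$. Apply $T^{-1}$ to both points $j+1$ times. Their distance never exceeds $2K\delta2^{-j}<R$, so all the points stay in $B_{2R}$. We obtain $\chi_{j+1}$ with $|\chi_{j+1}-\chi_j|\le2K\delta2^{-j}$, which completes the induction. $\square$

## 3. A stable cycle of four steps

In this section the eigenvalues are $(0,a,1)$, which is the limit of $(1/\kappa,a,1)$ as $\kappa\to\infty$. Put $\eta=1-a$ and write the weights as $(1,p,q)$. An SD step gives

$$\hat p=\frac{p(a-\eta q)^2}{(ap+q)^2},\qquad\hat q=\frac{q(1+\eta p)^2}{(ap+q)^2},$$

and the following MG step gives

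$$p'=\frac{\eta^2\hat p\,\hat q^2}{(a^2\hat p+\hat q)^2},\qquad q'=\frac{\eta^2a^2\hat p^2\hat q}{(a^2\hat p+\hat q)^2}.$$

Introduce the coordinates $r=ap/q$ and $z=\eta q/a$. Define $m=(1+rz)/(1-z)$, so that

$$z=\frac{m-1}{m+r},\qquad\text{and put}\qquad l=\frac m{m+r}=\frac{1+rz}{1+r}. \tag{3.1}$$

Then $\hat q=l^2/q$ and $r'=\hat q/(a\hat p)$. The pair of steps becomes the map $F:(r,z)\mapsto(r',z')$ given by

$$rr'=\frac{m^2}{a^2},\qquad zz'=\frac{\eta^4\,l^2}{a^2(a+r')^2}. \tag{3.2}$$

Its two stepsizes are

$$\alpha^{SD}=\frac{m-a}{a(m-1)},\qquad\alpha^{MG}=\frac{1+r'}{a+r'}. \tag{3.3}$$

We look for an orbit of $F$ of period two on which $m$ alternates in sign. For $\mu\ge1$, let $W=W(\mu)$ be the positive root of

$$(\mu-a)W^2-2\mu W-a^2(\mu+a)=0, \tag{3.4}$$

and consider the equation

$$H(\mu):=(1-\mu^{-2})\left(\mu+\frac{a^3}W\right)(\mu+aW)=\eta^4. \tag{3.5}$$

**Lemma 3.1** *For every $a\in[2/5,1)$, equation (3.5) has a unique root $\mu\in(1,1.03)$, and this root is analytic in $a$. The map $F$ interchanges the points $(r_1,z_1)$ and $(r_2,z_2)$, where*

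$$r_1=\frac{\mu W}{a^2},\quad z_1=\frac{\mu-1}{\mu+r_1},\qquad r_2=\frac\mu W,\quad z_2=\frac{\mu+1}{\mu-r_2}. \tag{3.6}$$

*These four numbers are positive, and no $\theta$ on the cycle equals $0$, $a$ or $1$.*

**Proof** Let $1\le\mu\le1.03$. By (3.4),

$$W=\frac\mu{\mu-a}+\sqrt{\frac{\mu^2}{(\mu-a)^2}+a^2\frac{\mu+a}{\mu-a}}\ >\ \frac{2\mu}{\mu-a}\ >\ 3. \tag{3.7}$$

It follows that $H(\mu)\ge(\mu^2-1)(\mu+a)/(\mu-a)$. Thus $H(1.03)>0.138>0.6^4\ge\eta^4$, while $H(1)=0$. So a root exists.

By (3.7), $W$ is decreasing in $\mu$ and $(\mu-a)W$ is increasing. Hence $|W'/W|\le1/\eta$. At any root we have $1-\mu^{-2}<\eta^4$, and therefore

$$\frac{H'}H\ge\frac2{\mu^3(1-\mu^{-2})}-\left|\frac{W'}W\right|>\frac1{\eta^4}-\frac1\eta>0.$$

The root is thus unique and simple, and so it is analytic in $a$.

The numbers in (3.6) are positive because $W>3$. By (3.1), the values of $m$ at the two points are $\mu$ and $-\mu$, and those of $l$ are $l_1=\mu/(\mu+r_1)$ and $l_2=\mu/(\mu-r_2)$. Since $r_1r_2=\mu^2/a^2$, the first relation in (3.2) holds in both directions. Equations (3.4) and (3.5) are equivalent to

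$$\frac{l_1}{a+r_2}=\frac{l_2}{a+r_1},\qquad1-\mu^{-2}=\frac{\eta^4}{a^2(a+r_1)(a+r_2)}.$$

As $z_1z_2=(1-\mu^{-2})l_1l_2$, the second relation in (3.2) also holds in both directions. Finally, (3.3) shows that one value of $\theta$ lies in $(0,a)$ and the other three lie in $(a,1)$. $\square$

**Lemma 3.2** *For every $a\in[2/5,1)$, the points (3.6) are elliptic fixed points of $F^2$.*

**Proof** Put $\rho=\log r$, $s=m/(m-1)$ and $y=a/(a+r)$, and let primes denote successive images under $F$. By (3.2), $d\log|m|=(d\rho+d\rho')/2$. Differentiating (3.1) and the second relation in (3.2), we get

$$2\,d\log z=(s+l-2)\,d\rho+(s-l)\,d\rho',$$

$$d\log z+d\log z'=(1-l)(d\rho'-d\rho)-2(1-y')\,d\rho'.$$

Using the first identity at two successive points in the second one yields

$$(s-l)\,d\rho+(s+l+s'+l'-4y')\,d\rho'+(s'-l')\,d\rho''=0. \tag{3.8}$$

On the cycle we have

$$s_1=\frac\mu{\mu-1},\quad l_1=\frac{a^2}{a^2+W},\quad s_2=\frac\mu{\mu+1},\quad l_2=\frac W{W-1},\quad y_2=\frac{aW}{\mu+aW}.$$

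Set $B_j=s_j-l_j$ and $D_j=s_1+l_1+s_2+l_2-4y_j$. Then $B_1>0>B_2$, so $(d\rho,d\rho')$ are coordinates on the tangent plane. Multiplying the two transfer matrices of (3.8), we find

$$\operatorname{tr}DF^2=\frac{D_1D_2-B_1^2-B_2^2}{B_1B_2}.$$

It therefore suffices to show that

$$(B_1+B_2)^2<D_1D_2<(B_1-B_2)^2. \tag{3.9}$$

Let $D=(D_1+D_2)/2$. Since $0<y_j<1$, we have $D^2-4<D_1D_2\le D^2$.

For the left inequality, note that $l_1>y_1$ because $\mu>a$, and that $1<l_2<3/2$ and $s_1>34$. Thus

$$D-(B_1+B_2)=2(l_1+l_2-y_1-y_2)>2(1-y_2)=\frac{2\mu}{\mu+aW},$$

and $B_1+B_2>s_1-2>s_1/2$. Moreover, (3.5) gives $s_1>(1-\mu^{-2})^{-1}>(\mu+aW)/\eta^4$. Hence $D>0$ and

$$D^2-(B_1+B_2)^2>\frac{2\mu s_1}{\mu+aW}>\frac2{\eta^4}>4.$$

This proves the left inequality in (3.9).

For the right inequality, we use

$$(B_1-B_2)-D=2(y_1+y_2-l_1-s_2).$$

By (3.7), $y_2>2a/(\mu+a)$ and $l_1<a^2(\mu-a)/(2\mu)\le a\mu/8$. Therefore

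$$y_2-l_1>\frac{2a}{1.03+a}-\frac{1.03\,a}8.$$

The right side is concave in $a$ and exceeds $0.5079$ at both $a=2/5$ and $a=1$. On the other hand, $s_2<1.03/2.03<0.5074$. Thus $0<D<B_1-B_2$, and (3.9) follows. $\square$

To verify the twist condition, we let $a\to1$. In this limit $F^2$ resembles a short time step of the oscillator $\ddot u=1-e^u$.

**Lemma 3.3** *There is a finite set $E\subset[2/5,1)$ such that, for $a\in[2/5,1)\setminus E$, the fixed point $(r_2,z_2)$ of $F^2$ satisfies $\omega^3\ne1$, $\omega^4\ne1$ and $\tau\ne0$.*

**Proof** As $\eta\to0$, relations (3.5)–(3.7) give $\mu=1+O(\eta^4)$, $r_2=\eta/2+O(\eta^2)$ and $z_2=2+O(\eta)$. Put $h=\sqrt{8\eta}$ and

$$r=r_2e^{u},\qquad z=z_2e^{h\sigma/4}.$$

The estimates below are uniform for complex $|u|,|\sigma|\le1$. By (3.2), $|r'|$ is of exact order $1/\eta$ and $z'=O(\eta^6)$. Applying (3.2) twice, we obtain

$$\frac{r''}r=\left[\frac{(z-1)(1+r'z')}{(1+rz)(1-z')}\right]^2,\qquad\frac{z''}z=\left[\frac{(1+r)(a+r')(1+r'z')}{(1+rz)(1+r')(a+r'')}\right]^2.$$

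Since $z-1=1+h\sigma/2+O(h^2)$, the first relation gives $\log(r''/r)=h\sigma+O(h^2)$. Since $(a+r')/(1+r')=1+O(\eta^2)$, the second gives

$$\log(z''/z)=2(r-rz+\eta-r'')+O(\eta^2)=2\eta(1-e^u)+O(h^3).$$

Hence $F^2$, which fixes $(u,\sigma)=(0,0)$, has the form

$$u''=u+h\sigma+O(h^2),\qquad\sigma''=\sigma+h(1-e^u)+O(h^2). \tag{3.10}$$

By Cauchy's estimates, the Taylor coefficients of the remainders are also $O(h^2)$.

The linear part of (3.10) is diagonalized by a linear coordinate $\zeta$ whose coefficients differ from those of $u-i\sigma$ by $O(h)$. In this coordinate,

$$\zeta''=\zeta+ih\left(\zeta+\tfrac18(\zeta+\bar\zeta)^2+\tfrac1{48}(\zeta+\bar\zeta)^3+\cdots\right)+O(h^2).$$

Up to $O(h^2)$, we therefore have $\omega=1+ih$, $f_{20}=f_{02}=ih/8$, $f_{11}=ih/4$ and $f_{21}=ih/16$. Substitution in (2.3) gives

$$\tau=ih\left(\frac1{16}-\frac1{32}-\frac1{16}-\frac1{96}\right)+O(h^2)=-\frac{ih}{24}+O(h^2).$$

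So all three conditions hold for $a$ close to $1$.

By Lemmas 3.1 and 3.2, $\omega$ and a corresponding eigenvector can be chosen analytically on $[2/5,1)$, including at the left endpoint. By (2.3), $(\omega^3-1)\tau$ then extends analytically to this interval. None of the functions $\omega^3-1$, $\omega^4-1$ and $(\omega^3-1)\tau$ vanishes near $a=1$, so each has finitely many zeros. $\square$

## 4. Convergence rate analysis

The AM method begins with an MG step. We therefore start the cycle at the weights $(1,p^*,q^*)$ obtained from $(r_2,z_2)$ by one SD step. Since $z_2=l_2/s_2$, the formulae of §3 give

$$q^*=\frac{\eta\,l_2s_2}a<1.2,\qquad p^*=\frac{q^*}{ar_1}<0.4. \tag{4.1}$$

By (3.3), the four stepsizes of the cycle add up to

$$S(a)=\frac{\mu-a}{a(\mu-1)}+\frac{\mu+a}{a(\mu+1)}+\frac{1+r_1}{a+r_1}+\frac{1+r_2}{a+r_2}. \tag{4.2}$$

Table 4.1 shows rounded values for $a=2/5$. They are not used in the proofs.

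**Table 4.1** The cycle for the eigenvalues $(0,\,0.4,\,1)$

| $k$ | step | $w_2/w_1$ | $w_3/w_1$ | $\alpha_k$ |
|---|---|---|---|---|
| 1 | MG | 0.124 | 1.08 | 1.03 |
| 2 | SD | 0.043 | 0.00079 | 57.9 |
| 3 | MG | 21 | 2.57 | 1.85 |
| 4 | SD | 1.42 | 1.87 | 1.76 |

Let $\theta^*=(a+r_2)/(1+r_2)\in(a,1)$ be the reciprocal of the third stepsize. Denote the left side of (1.5) by $\varepsilon_k$.

**Theorem 4.1** *Let $a\in[2/5,1)\setminus E$ and $C>S(a)/8$. There exist $\delta>0$ and $\kappa_0$, depending only on $a$ and $C$, with the following property. Let $n\ge3$ and $\kappa>\kappa_0$. Suppose that the eigenvalues of $A$, after scaling, satisfy*

$$\lambda_1=1/\kappa,\qquad|\lambda_2-a|<\delta,\qquad\lambda_3=1,\qquad|\lambda_i-\theta^*|<\delta\quad(i\ge4), \tag{4.3}$$

*and that the weights of $g_1$ satisfy*

$$\left|\frac{w_2}{w_1}-p^*\right|<\delta,\qquad\left|\frac{w_3}{w_1}-q^*\right|<\delta,\qquad\sum_{i\ge4}\frac{w_i}{w_1}<\delta. \tag{4.4}$$

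*Then $A$ has condition number $\kappa$, and the AM method satisfies*

$$\varepsilon_k\ge\tfrac12\,c^{Ck},\qquad\text{for all }k\ge0. \tag{4.5}$$

*If $a$ is sufficiently close to $2/5$, one can take $C=8$.*

**Proof** Let $T$ consist of four AM steps for the eigenvalues $(0,a,1)$. Near $(p^*,q^*)$ it is conjugate, through one SD step, to $F^2$ near $(r_2,z_2)$. By Lemma 2.1 and Lemmas 3.1–3.3, it satisfies the hypotheses of (M), with the three eigenvalues as parameters.

Fix $S'$ with $S(a)<S'<8C$. Take $\delta$ and $1/\kappa_0$ small. Then $\lambda_1$ and $\lambda_3$ are the extreme eigenvalues, and Lemma 2.2 keeps the state at the start of every period as close to that of the cycle as we wish. By continuity of the stepsizes,

$$\alpha_{4j+1}+\alpha_{4j+2}+\alpha_{4j+3}+\alpha_{4j+4}\le S',\qquad\text{for all }j\ge0.$$

Each factor $1-\alpha_k/\kappa$ lies in $(0,1)$, so their product over one period is at least $1-S'/\kappa$. Consequently,

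$$|g_{k+1}^{(1)}|\ge(1-S'/\kappa)^{1+k/4}\,|g_1^{(1)}|. \tag{4.6}$$

By (4.1) and (4.4), we may assume that $\|g_1\|_2\le\sqrt3\,|g_1^{(1)}|$. We also have

$$\|x_{k+1}-x^*\|_A^2\ge(g_{k+1}^{(1)})^2/\lambda_1,\qquad\|x_1-x^*\|_A^2\le\|g_1\|_2^2/\lambda_1.$$

Hence

$$\varepsilon_k\ge\frac{|g_{k+1}^{(1)}|}{\|g_1\|_2}\ge\frac1{\sqrt3}\left(1-\frac{S'}\kappa\right)^{1+k/4}.$$

Since $c^{4C}=1-8C/\kappa+O(\kappa^{-2})$, for large $\kappa$ we have $1-S'/\kappa\ge\max\{c^{4C},\sqrt3/2\}$. This proves (4.5).

Finally, let $a=2/5$. At $\mu=1.027$, formula (3.7) gives $3.38<W<3.39$, and so

$$H(1.027)<0.0519\times1.046\times2.383<0.1296=\eta^4.$$

The root of (3.5) therefore lies in $(1.027,1.03)$. At the root, $3<W<3.39$, so $r_1>18$ and $r_2>0.3$. By (4.2),

$$S(2/5)<58.06+1.77+1.04+1.86<63.$$

By continuity, $S(a)<64$ for $a$ near $2/5$. $\square$

For small $\delta$, the eigenvalues $\lambda_1,\lambda_2,\lambda_3$ in (4.3) are simple. Thus (4.3), (4.4) and $\kappa>\kappa_0$ define an open set of data $(A,b,x_1)$, and (1.5) is established. The cone of gradients (4.4) does not shrink as $\kappa$ grows.

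Since $\log(1/c)\le2/(\kappa-1)$, on this set the AM method needs at least

$$\frac{\kappa-1}{16}\log\frac1{2\epsilon}$$

iterations to reduce the error or the gradient norm by a factor $\epsilon$. The order $\kappa\log(1/\epsilon)$ given by (1.4) is therefore exact, even for almost every problem.

Some tests in [4] use a random right-hand side and $x_1=0$. Because (4.4) is an open condition, the lower bound also applies to tests of this kind.

**Theorem 4.2** *There are constants $n_0$, $\kappa_0$ and $\gamma>0$ such that, for every $n\ge n_0$ and $\kappa>\kappa_0$, some $n\times n$ SPD matrix with condition number $\kappa$ and three distinct eigenvalues has the following property. If $x_1=0$ and $b$ is a standard Gaussian vector, then (1.5) holds with probability at least $1-6e^{-\gamma n}$.*

**Proof** Fix $a$, $\delta$ and $\kappa_0$ as in Theorem 4.1 with $C=8$. Give the eigenvalues $1/\kappa$, $a$, $1$ multiplicities $n_1,n_2,n_3$ that add up to $n$ and differ by at most $1$ from the entries of $n(1,p^*,q^*)/(1+p^*+q^*)$.

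After equal eigenvalues are merged, the weights of $g_1=-b$ are chi-square variables with $n_i$ degrees of freedom. The standard tail bound gives

$$\Pr\big(|w_i/n_i-1|>t\big)\le2e^{-n_it^2/8},\qquad0<t<1.$$

For a small fixed $t$ and all large $n$, condition (4.4) holds outside these three events. Theorem 4.1, applied to the merged three-dimensional problem, completes the proof. $\square$

On these matrices the conjugate gradient method stops after three steps, and the AS method is almost surely superlinear by [7].

## 5. Generalizations to arbitrary condition numbers

For moderate $\kappa$, a cycle of two steps can take the place of the cycle of §3.

**Theorem 5.1** *There is an absolute constant $C$ with the following property. For every $\kappa>1$ and $n\ge3$, there are an SPD matrix with $n$ distinct eigenvalues and condition number $\kappa$, a nonempty open set of starting points, and a number $\beta>0$ such that the AM method satisfies $\varepsilon_k\ge\beta c^{Ck}$ for all $k$ on this set. If $\kappa\le14$, one can take $C=2$.*

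**Proof** Theorem 4.1 covers $\kappa>\kappa_0$, so let $\kappa\le\kappa_0$. Given $0<\lambda_1<\lambda_2<\lambda_3=\kappa\lambda_1$, put

$$\Delta=\tfrac12(\lambda_2-\lambda_1)(\lambda_3-\lambda_2),\qquad P(\lambda)=(\lambda-\lambda_1)(\lambda-\lambda_3)+\Delta.$$

The values of $P$ at the three eigenvalues are $\Delta,-\Delta,\Delta$. Its roots $\phi,\theta$ therefore satisfy $\lambda_1<\phi<\lambda_2<\theta<\lambda_3$. Define

$$u=(\lambda_2+\lambda_3,\ \lambda_3-\lambda_1,\ -\lambda_1-\lambda_2),\qquad w_i=\frac{u_i}{\theta-\lambda_i}>0.$$

Since $\sum\lambda_iu_i=0$, the MG stepsize at $w$ is $1/\theta$. Since $\sum u_iP(\lambda_i)=0$, the next SD stepsize is $1/\phi$. These two steps multiply the modulus of every component by

$$\Delta/(\lambda_1\lambda_3+\Delta). \tag{5.1}$$

So $w$ gives a fixed point of the normalized two-step map $T$.

Let $(d,e)$ and $(\tilde d,\tilde e)$ be the vectors (2.2) for the two steps. After removing the eigenvalue $1$ that belongs to $\mathbf 1$, we have $\operatorname{tr}DT=-2+4(\tilde e^Td)(e^T\tilde d)$. Here

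$$\tilde e^Td=\frac{\sum u_i(\phi-\lambda_i)}{\sum u_i(\theta-\lambda_i)}=\frac\phi\theta,\qquad e^T\tilde d=\frac{\sum\lambda_iu_i(\theta-\lambda_i)/P(\lambda_i)}{\sum\lambda_iu_i(\phi-\lambda_i)/P(\lambda_i)}.$$

Expanding the last two sums gives

$$\operatorname{tr}DT=-2+4\,\frac\phi\theta\cdot\frac{t-\theta}{t-\phi},\qquad t=\frac{(\lambda_1+\lambda_2)(\lambda_2+\lambda_3)}{2\lambda_2}>\lambda_1+\lambda_2. \tag{5.2}$$

Thus the fixed point is elliptic whenever $t>\theta$.

The trace (5.2) is analytic in $\lambda_2\in(\lambda_1,\lambda_3)$. It is not constant: unless $\lambda_2$ is the midpoint, replacing it by $\lambda_1+\lambda_3-\lambda_2$ preserves $\phi$ and $\theta$ but changes $t$. Hence every interval on which $t>\theta$ contains a value of $\lambda_2$ with a Diophantine rotation number.

For such a value we apply (R) and Lemma 2.2, with distinct additional eigenvalues near $\theta$. We obtain an open set of starting points on which every two-step factor of $|g^{(1)}|$ is as close to (5.1) as we wish. As in Theorem 4.1, $\varepsilon_k\ge|g^{(1)}_{k+1}|/\|g_1\|_2$. It remains to find an interval on which $t>\theta$ and (5.1) exceeds $c^{2C}$.

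If $\kappa\le14$, take $\lambda_2$ near the midpoint. For the eigenvalues $(1-c,1,1+c)$ we have $t=2-c^2/2$ and $\theta=1+c/\sqrt2$. Then $t>\theta$ because $c\le13/15$, and (5.1) equals $c^2/(2-c^2)>c^4$.

If $14<\kappa\le\kappa_0$, take $\lambda_1=1$ and $\kappa-1<\lambda_2<\kappa-\frac12$. Then $t>\kappa>\theta$ and $\Delta>(\kappa-2)/4$, so that (5.1) exceeds $1/6$. Any $C\ge8$ with $\left(\frac{\kappa_0-1}{\kappa_0+1}\right)^{2C}\le\frac16$ now serves for all $\kappa$. $\square$

Our last result concerns every starting point. It shows that the two-dimensional theorem of [4] accounts for all Q-superlinear convergence of the method.

**Theorem 5.2** *Suppose that the AM method for (1.1) does not terminate. Then $\|g_{k+1}\|_2/\|g_k\|_2\to0$ if and only if some $g_k$ lies in the sum of two eigenspaces of $A$. If $A$ has at least three distinct eigenvalues, then for almost every starting point the method neither terminates nor converges Q-superlinearly.*

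**Proof** Sufficiency follows from Theorem 3.1 of [4], applied in a two-dimensional invariant subspace.

For necessity, merge equal eigenvalues and let $X_k\ge Y_k\ge Z_k$ be the three largest weights of $g_k$. Suppose that $Z_k>0$ for all $k$ and that $X_{k+1}/X_k\to0$. Below, $k$ is large and the implied constants depend only on $A$.

The multiplier of the largest weight in (2.1) tends to zero. So $\theta_k$ is close to the corresponding eigenvalue $\lambda_i$, and all other multipliers are $\asymp1$. Hence $X_{k+1}\gtrsim Y_k$ and $Y_{k+1}\gtrsim Z_k$. In particular, $Y_k/X_k\to0$. Now

$$\theta_k-\lambda_i=\frac{\sum_{j\ne i}\psi_jw_j(\lambda_j-\lambda_i)}{\sum_j\psi_jw_j}, \tag{5.3}$$

so the new value of the weight $X_k$ is $O(Y_k^2/X_k)=o(Y_k)$. It follows that $X_{k+1}\asymp Y_k$, and then $Z_k/Y_k\lesssim Y_{k+1}/X_{k+1}\to0$.

Thus a single term dominates the numerator of (5.3), and the new value of the weight $X_k$ is $\asymp Y_k^2/X_k$. Therefore $Z_{k+1}\gtrsim\min\{Z_k,\,Y_k^2/X_k\}$, which gives

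$$\frac{Z_{k+1}}{X_{k+1}}\gtrsim\frac{Z_k}{X_k}\min\left\{\frac{X_k}{Y_k},\frac{Y_k}{Z_k}\right\}.$$

The minimum tends to infinity. This contradicts $0<Z_k/X_k\le1$.

Finally, a positive weight vanishes only when $\theta$ equals an eigenvalue, which is a nontrivial linear condition on $w$. Off this null set, each step is a local diffeomorphism by Lemma 2.1, so preimages of null sets are null. Hence, for almost every starting point, no weight ever vanishes. $\square$

## 6. Conclusions and discussions

We have shown that the two convergence theorems of Dai and Yuan leave limited room for improvement. Q-superlinear convergence occurs only when the gradient falls into a two-dimensional invariant subspace. In every dimension $n\ge3$ and for all large $\kappa$, the method needs order $\kappa\log(1/\epsilon)$ iterations on an open set. Consequently, a bound in terms of a large condition number alone cannot show that the AM method is more than eight times as fast as (1.3). This remains so if the bound is required only for almost every problem, or with high probability for a Gaussian right-hand side. An explanation of larger gains must use more information about the spectrum or the starting point.

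Fast gradient methods are often associated with chaotic stepsizes [5]. Lemma 2.1 shows that the AM method cannot have an asymptotically stable zigzag. However, the same property allows invariant curves, and inside them the stepsizes remain nearly periodic forever.

Several questions remain. We do not claim that the constant $8$ is optimal, and the use of KAM theory leaves $\delta$, $\kappa_0$ and $n_0$ unspecified. The matrices in Theorem 4.2 have repeated eigenvalues. Our results do not determine the rate outside the trapped regions, or for the evenly spread random spectra tested in [4].
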